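# The limits of FLAME: Sharp minimum signal rates for RKHS-norm reweighting in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak a coefficient can be and still be selected by FLAME when, as in its implementation, the weights come from the RKHS norms of earlier FLAME fits. We take Gaussian errors, a fixed number $I_0$ of true predictors, and coefficients in the unit ball of the RKHS. The lower bounds assume that the kernel eigenvalues decay at most geometrically and that the number of predictors $I$ is polynomial in the sample size $N$. In our settings the function-on-scalar lasso selects signals of size $\sigma=\sqrt{\log(I)/N}$. Under an irrepresentable condition with any small positive constant, the worst-case threshold for FLAME is $\sigma^{1/2}$. If the true predictors are orthogonal to the null ones and the error covariance commutes with the kernel, the threshold is $\sigma^{3/4}$. In that case the best monotone reweighting scheme with $k\le I_0$ steps has threshold $\sigma^{1-1/(2k)}$. For orthogonal designs we find the exact exponent as a function of $k$ and the smoothness of the errors. Each lower bound holds simultaneously for all values of the tuning parameters.

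## 1 Introduction

When a curve is regressed on many scalar predictors, one would like a short list of predictors and a smooth coefficient for each. FLAME (Parodi and Reimherr, 2018) obtains both from one penalty, a weighted sum of the norms of the coefficients in a reproducing kernel Hilbert space $\mathbb K$. The data live in a larger space $\mathbb H$. This paper measures the power lost by making one norm do both jobs.

The function-on-scalar lasso, FSL (Barber et al., 2017), and its adaptive version (Fan and Reimherr, 2017) penalize the $\mathbb H$ norm. For fixed $I_0$, the minimum signal condition of the latter asks for coefficients whose $\mathbb H$ norm is much larger than $\sigma=\sqrt{\log(I)/N}$. Parodi and Reimherr (2018) ask the same of a smaller, kernel-weighted norm. They suggest that their theory can be tightened, and identify control of the $\mathbb K$ norm of the estimate as the main difficulty. Their theorems use weights computed from FSL, while their software, simulations and data analysis use the $\mathbb K$ norms of an unweighted FLAME fit. We study this second version.

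The closest later work is Mirshani and Reimherr (2021). They argue that a single penalty cannot be tuned well for both tasks, and they recover an $\mathbb H$-norm signal condition by using two penalties. They compare with FLAME numerically but give no lower bound. For additive models, Bach (2008) proved consistency of a two-step reweighted sum of RKHS norms at a fixed regression function, and Koltchinskii and Yuan (2010) analyzed a double penalty. Reweighting goes back to Zou (2006), Zou and Li (2008) and Candès et al. (2008). For scalar responses, Zhang (2013) showed that $O(\log I_0)$ steps reach the threshold $\sigma$ under sparse eigenvalue conditions. We know of no earlier lower bound on the signal that FLAME requires.

Our contribution is the following three worst-case thresholds for the $\mathbb H$ norm of the weakest coefficient. Each is sharp up to constants under Assumptions 1 and 2 below.

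| Setting | Procedures | Threshold |
|---|---|---|
| Irrepresentable constant $0<\phi<I_0^{-1/2}$, $I_0\ge2$ | Unweighted first step, whose zeros are final | $\sigma^{1/2}$ |
| $\phi=0$, error covariance commuting with the kernel | Monotone reweighting, $k\le I_0$ steps | $\sigma^{1-1/(2k)}$ |
| Orthogonal design, errors of smoothness $\kappa\in[0,1)$ | Monotone reweighting, $k\le I_0$ steps | $\sigma^{1-1/(2G_k)}$ |

Here $G_k=1+q+\dots+q^{k-1}$ and $q=(1+\kappa)/(1-\kappa)$. The first result shows that the kernel-weighted signal condition cannot be weakened for the implemented method. The other two show exactly how far reweighting can weaken it when the true and null predictors are uncorrelated.

Section 2 gives the model and Section 3 the procedures. Section 4 states the results, which are proved in the supplemental material.

## 2 Background and Methodology

Let $\mathbb H$ be a real separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $\{v_j\}$. We use the same norm symbol on products of $\mathbb H$. Let
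$$K=\sum_j\theta_j\,v_j\otimes v_j,\qquad 1=\theta_1\ge\theta_2\ge\dots>0,\qquad\theta_j\to0 .$$
The space $\mathbb K=K^{1/2}\mathbb H$ has norm $\|z\|_{\mathbb K}=\|K^{-1/2}z\|$. The dual norm is $\|z\|_*=\|K^{1/2}z\|=\|Kz\|_{\mathbb K}$, and $\|z\|_*\le\|z\|$.

**Assumption 1** *The data satisfy $Y_n=\sum_{i=1}^IX_{n,i}\beta_i^\star+\varepsilon_n$ for $n\le N$, where $I\to\infty$ and $\sigma=\sqrt{\log(I)/N}\to0$.*

1. ***Errors:*** *The $\varepsilon_n$ are i.i.d. centered Gaussian elements of $\mathbb H$ whose covariance $C$ has trace at most 1.*
2. ***Coefficients:*** *The support of $\beta^\star$ is $\mathcal S=\{1,\dots,I_0\}$ with $I_0$ fixed, and $\|\beta_i^\star\|_{\mathbb K}\le1$.*
3. ***Design:*** *The matrix $\mathbf X=(\mathbf X_1\ \mathbf X_2)$, split into true and null predictors, is deterministic. Its columns $\mathbf x_i$ are centered and have squared length $N$. With $\hat\Sigma_{ab}=N^{-1}\mathbf X_a^\top\mathbf X_b$, the eigenvalues of $\hat\Sigma_{11}$ lie in $[\nu^{-1},\nu]$ and $\|\hat\Sigma_{21}\hat\Sigma_{11}^{-1}\|_{op}\le\phi$, for fixed $\nu\ge1$ and $\phi\in[0,1)$.*

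The design conditions are those of Parodi and Reimherr (2018). They leave the correlations among the null predictors unrestricted. We allow $\mathbf X$, $\beta^\star$ and $C$ to depend on $N$. Put
$$a_N=\min_{i\in\mathcal S}\|\beta_i^\star\|,\qquad b_N=\min_{i\in\mathcal S}\|\beta_i^\star\|_* .$$
For fixed $I_0$, their minimum signal condition is $b_N\gg\sigma$. Since $\|z\|^2\le\|z\|_*\|z\|_{\mathbb K}$, we have $b_N\ge a_N^2$, with equality for coefficients of the form $\theta_j^{1/2}v_j$. In the worst case over the unit ball, their condition thus reads $a_N\gg\sigma^{1/2}$.

Given penalties $\lambda_i\in[0,\infty]$, a FLAME fit is a minimizer over $\mathbb K^I$ of
$$\frac1{2N}\|Y-\mathbf X\beta\|^2+\sum_{i=1}^I\lambda_i\|\beta_i\|_{\mathbb K},\tag{1}$$
where $\infty\cdot0=0$. When all penalties are positive, a minimizer exists by convexity and coercivity. We consider exact minimizers, with no truncation of the eigenbasis.

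## 3 Implementation and reweighting

A *$k$-step fit* is a sequence $\hat\beta^{(1)},\dots,\hat\beta^{(k)}$ of minimizers of (1), where step $t$ uses penalties $\lambda_{t,i}$. We write $r_{t,i}=\|\hat\beta_i^{(t)}\|_{\mathbb K}$ and $r_{0,i}=1$. The output is $\hat\beta=\hat\beta^{(k)}$, with support $\hat{\mathcal S}$.

We call the fit *monotone* if, for each step $t$ and all predictors $i,l$,
$$r_{s,i}\le r_{s,l}\ \text{ for all }s<t\quad\Longrightarrow\quad\lambda_{t,i}\ge\lambda_{t,l}.\tag{2}$$
In particular, the first step is unweighted. Condition (2) concerns only the realized penalties. These may be chosen by cross-validation, or even with knowledge of $\beta^\star$.

**Example 1 (Reciprocal weights)** *Take $\lambda_{t,i}=\lambda/r_{t-1,i}$. The implemented FLAME is the case $k=2$, with $\lambda$ allowed to differ between the steps. Our upper bounds use a single $\lambda$.*

**Example 2 (Floored weights)** *Take $\lambda_{t,i}=\lambda/\max(r_{t-1,i},\tau_{t-1})$, with deterministic floors $\tau_t>0$ and $\tau_0=1$.*

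**Example 3 (Other rules)** *Power weights are monotone. So are the weights given by local linear approximation of SCAD, MCP or the capped $\ell_1$ penalty, applied to the $\mathbb K$ norms.*

Weights taken from FSL need not satisfy (2), and our lower bounds do not cover them.

## 4 Theoretical Properties

The next assumption is used only for the lower bounds.

**Assumption 2** *There are fixed $\rho\in(0,1)$ and $p\ge1$ such that the following hold.*

1. ***Kernel:*** *$\theta_{j+1}\ge\rho\,\theta_j$ for all $j$.*
2. ***Dimension:*** *$N/2\le I\le N^p$.*

The first condition holds whenever $\theta_j\asymp j^{-\alpha}$, as for the Sobolev and exponential kernels on an interval. Remark 1 in the supplement treats faster decay.

Below, $c$ and $M$ are positive constants depending only on the fixed parameters.

- A procedure *attains* $\delta_N$ on a class of models if, with probability tending to one uniformly over the class, $\hat{\mathcal S}\subset\mathcal S$ and $\|\hat\beta-\beta^\star\|\le M\delta_N$, whichever minimizers are used. It then recovers $\mathcal S$ when $a_N>M\delta_N$.
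- A family of fits *fails at* $\delta_N$ on a sequence of models if $a_N\ge c\delta_N$ and, with probability tending to one, no member of the family has $\hat{\mathcal S}=\mathcal S$. Any member without false positives then has error at least $c\delta_N$.

The lower bounds are stated for a particular $I_0$. They extend to any larger fixed $I_0$ by adding true predictors orthogonal to all the others.

**Theorem 1** *Consider models satisfying Assumption 1.*

1. *If $\phi\sqrt{I_0}<1$, then for any fixed $k$, reciprocal weights with a suitable $\lambda\asymp\sigma$ attain $\sigma^{1/2}$. On the same class FSL attains $\sigma$.*
2. *Let Assumption 2 hold and let $\phi\in(0,1)$. There are models with $I_0=2$, $\nu=1$, $C=v_1\otimes v_1$ and $b_N=a_N^2\ge c\sigma$ in which the following event has probability tending to one: for every $\lambda>0$, every minimizer of (1) with $\lambda_i\equiv\lambda$ sets a true coefficient to zero. Hence all procedures that discard the zeros of such a first step fail at $\sigma^{1/2}$.*

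For the implemented method, then, $b_N$ must in general be of order at least $\sigma$. Further steps do not help. The example has one high-frequency coefficient, which enters only if $\lambda$ is below the noise level, and one low-frequency coefficient. Once $\lambda$ is that small, many weakly correlated null predictors enter and jointly absorb the low-frequency one.

This cannot happen when $\phi=0$, and reweighting then improves the exponent.

**Theorem 2** *Fix $k\ge1$ and let $\delta_N=\sigma^{1-1/(2k)}$. Consider models satisfying Assumption 1 with $\phi=0$ and $CK=KC$.*

1. *With a suitable $\lambda\asymp\delta_N^2$ and floors $\tau_t\asymp\sigma^{t/k}$, the $k$-step fit with floored weights attains $\delta_N$. For $k\le2$, so does the fit with reciprocal weights.*
2. *Under Assumption 2, the monotone $k$-step fits fail at $\delta_N$ on a sequence of such models with $I_0=k$ and $\nu=1$. For $k=2$ one may take $C=v_1\otimes v_1$.*

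Part 1 allows any $I$ with $\log I=o(N)$ and arbitrary collinearity among the null predictors. For the two-step method the threshold is $(\log(I)/N)^{3/8}$. To select an effect of size $a$ in the worst case, it needs $N/\log I$ of order $a^{-8/3}$, compared with $a^{-4}$ in Theorem 1 and $a^{-2}$ for FSL. The tuning that achieves this, $\lambda\asymp\sigma^{3/2}$, is far below the noise level, so the first step is generally not sparse.

The case $k=2$ of part 2 shows that smooth errors do not help if the null predictors may be collinear. For orthogonal designs they do help.

**Theorem 3** *Fix $k\ge1$ and $\kappa\in[0,1)$, and put*
$$q=\frac{1+\kappa}{1-\kappa},\qquad G_k=\sum_{t=0}^{k-1}q^t,\qquad\delta_N=\sigma^{1-1/(2G_k)}.$$
*Consider models satisfying Assumption 1 with mutually orthogonal columns and $\sum_j\theta_j^{-\kappa}\langle Cv_j,v_j\rangle\le1$.*

1. *The $k$-step fit with reciprocal weights and a suitable $\lambda\asymp\delta_N^2$ attains $\delta_N$.*
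2. *Under Assumption 2 with $I<N$, the monotone $k$-step fits fail at $\delta_N$ on a sequence of such models with $I_0=k$. In fact, with probability tending to one, every such fit that keeps all true predictors also keeps at least $N^{1/3}$ null predictors.*

Here $C$ need not commute with $K$. Two steps give the exponent $(3+\kappa)/4$. For $\kappa=1/2$, the exponents for $k=1,2,3$ are $1/2$, $7/8$ and $25/26$. On these classes with $I_0\ge k$, reciprocal weights are rate optimal among all monotone rules, yet they remain polynomially short of $\sigma$.

The reason is that each step measures a predictor through a single filter $\theta/(\theta+m)^2$ on the spectrum of $K$, which peaks at $\theta=m$ (Lemma 2). The step that removes a null predictor must have $m=\infty$. This leaves $k-1$ filters to cover $k$ signals at well separated frequencies. One signal therefore looks no larger than the null predictor at every step, and it is removed too.

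Three questions remain open. We do not know whether commutativity is needed in Theorem 2.1, or whether the floors are needed there for $k\ge3$. We also do not know the threshold when $\phi>0$ and discarded predictors may re-enter.

# Supplemental Material

## A Subgradient Equations

Write $Z_i=N^{-1}\mathbf x_i^\top Y$ and $U_i=N^{-1}\mathbf x_i^\top(Y-\mathbf X\hat\beta)$. If the columns split into mutually orthogonal blocks, then (1) splits into one problem for each block. The first two lemmas rearrange the subgradient equations of Parodi and Reimherr (2018, Section 3).

**Lemma 1** *A point $\hat\beta$ at which (1) is finite is a minimizer if and only if, for every $i$,*
$$KU_i=\lambda_i\hat\beta_i/\|\hat\beta_i\|_{\mathbb K}\ \text{ when }\hat\beta_i\ne0,\qquad\|U_i\|_*\le\lambda_i\ \text{ when }\hat\beta_i=0.$$
*In particular, $\|U_i\|_*\le\lambda_i$ at any minimizer. If this inequality is strict at one minimizer, then $\hat\beta_i=0$ at all minimizers.*

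**Proof** The gradient of the loss with respect to $\beta_i\in\mathbb K$ is $-KU_i$, which gives the conditions. By strict convexity of the loss in $\mathbf X\beta$, all minimizers have the same $U_i$. ∎

For finite $r,\lambda\ge0$, not both zero, define
$$\Psi(z;r,\lambda)=\sum_j\frac{\theta_j\langle z,v_j\rangle^2}{(\theta_jr+\lambda)^2}.$$

**Lemma 2** *Let $\hat\beta$ minimize (1), and let $\mathbf x_i$ be orthogonal to all other columns. If $\lambda_i=\lambda$, then*
$$\|\hat\beta_i\|_{\mathbb K}\le r\iff\Psi(Z_i;r,\lambda)\le1,$$
*and $\Psi(Z_i;\|\hat\beta_i\|_{\mathbb K},\lambda)=1$ when $\hat\beta_i\ne0$. The implication from right to left also holds for any $\lambda_i\in[\lambda,\infty]$.*

**Proof** Here $U_i=Z_i-\hat\beta_i$. If $\lambda=0$, then $\hat\beta_i=Z_i$ and the claims are immediate. If $\lambda>0$, then $\hat\beta_i=0$ exactly when $\Psi(Z_i;0,\lambda)\le1$. Otherwise, with $s=\|\hat\beta_i\|_{\mathbb K}$, Lemma 1 gives
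$$\langle\hat\beta_i,v_j\rangle=\frac{\theta_js}{\theta_js+\lambda}\langle Z_i,v_j\rangle .$$
Taking $\mathbb K$ norms yields $\Psi(Z_i;s,\lambda)=1$. The remaining claims follow because, for $z\ne0$, $\Psi$ is strictly decreasing in $r$ and in $\lambda$. ∎

## B Proofs

Throughout, $N$ is sufficiently large and $\bar\sigma=3\sigma$.

**Lemma 3** *Let $D_j\ge0$ be stochastically dominated by $c_j\chi_1^2$, where $\sum_jc_j\le1$. Under any dependence among the $D_j$,*
$$P\Big(\sum_jD_j\ge N\bar\sigma^2\Big)\le\sqrt2\,I^{-9/4}.$$
*In particular, a centered Gaussian $\xi\in\mathbb H$ with $\mathrm E\|\xi\|^2\le1/N$ satisfies $P(\|\xi\|\ge\bar\sigma)\le\sqrt2\,I^{-9/4}$.*

**Proof** Terms with $c_j=0$ vanish. For the rest, convexity gives
$$\mathrm E\,e^{\sum_jD_j/4}\le1-\sum_jc_j+\sum_jc_j\,\mathrm E\,e^{D_j/(4c_j)}\le\sqrt2 .$$
Apply Markov's inequality, noting that $N\bar\sigma^2=9\log I$. For the last claim, expand $N\|\xi\|^2$ in the eigenbasis of the covariance of $\xi$. ∎

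The next lemma is the usual descent argument for reweighted penalties (see Zou and Li, 2008).

**Lemma 4** *Suppose $N\lambda\to\infty$. With probability tending to one, every $k$-step fit on the design $\mathbf X_1$ with penalties $\lambda_{t,i}\le\lambda/r_{t-1,i}$ satisfies $\|\hat\beta^{(k)}-\beta_{\mathcal S}^\star\|\le M\sqrt\lambda$.*

**Proof** Let $\hat\beta_O$ be the least squares estimate on $\mathbf X_1$. Up to a constant, the loss is
$$\ell(\beta)=\tfrac12\|\hat\Sigma_{11}^{1/2}(\beta-\hat\beta_O)\|^2 .$$
Since $\mathrm E\,\ell(\beta_{\mathcal S}^\star)\le I_0/(2N)$, we have $\ell(\beta_{\mathcal S}^\star)\le\lambda$ with probability tending to one.

Put $\hat\beta^{(0)}=\beta_{\mathcal S}^\star$. The step-$t$ penalty evaluated at $\hat\beta^{(t-1)}$ is at most $I_0\lambda$, so $\ell(\hat\beta^{(t)})\le\ell(\hat\beta^{(t-1)})+I_0\lambda$. Both $\hat\beta^{(k)}$ and $\beta_{\mathcal S}^\star$ therefore lie within $\sqrt{2\nu(1+kI_0)\lambda}$ of $\hat\beta_O$. ∎

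We also need to bound the $\mathbb K$ norm of each null coefficient when the penalty is too small to produce sparsity. We use Gaussian isoperimetry (Borell, 1975) in the following form: if $u\sim\mathcal N(0,\mathrm{Id}_N)$ and $B$ is closed with $P(u\in B)\ge1/2$, then $P(\operatorname{dist}(u,B)>s)\le1-\Phi(s)$ for $s\ge0$. Its application below to the zero set of an odd function is the codimension-one case of the waist principle of Gromov (2003).

**Lemma 5** *Let $CK=KC$, let $\mathbf X_2$ be arbitrary, and let $\lambda'>0$ be deterministic. With probability at least $1-\sqrt2\,I^{-5/4}$, every minimizer $\hat b$ of*
$$\|\varepsilon-\mathbf X_2b\|^2+2N\lambda'\sum_l\|b_l\|_{\mathbb K}$$
*satisfies $\max_i\|\hat b_i\|_{\mathbb K}\le\bar\sigma^2/\lambda'$.*

**Proof** Choose the $v_j$ so that $Cv_j=c_jv_j$. For $y\in\mathbb H^N$ let $y^{(j)}=(\langle y_n,v_j\rangle)_{n\le N}$. The vectors $\varepsilon^{(j)}\sim\mathcal N(0,c_j\mathrm{Id}_N)$ are independent.

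*Step 1: Freeing one frequency at a time.* Fix $i$. For $j\ge0$ define
$$F_j(y)=\inf\Big\{\|y-\mathbf X_2b\|^2+2N\lambda'\sum_{l\ne i}\|b_l\|_{\mathbb K}\ :\ b_i\in\operatorname{span}(v_1,\dots,v_j)\Big\}.$$
The minimum of the original objective is at most $F_0(\varepsilon)$. In the definition of $F_j(\varepsilon)$, insert $\hat b$ with $\hat b_i$ replaced by its projection on the first $j$ basis functions. Letting $j\to\infty$ gives
$$2N\lambda'\|\hat b_i\|_{\mathbb K}\le F_0(\varepsilon)-\lim_jF_j(\varepsilon)=\sum_{j\ge1}D_j,\qquad D_j=F_{j-1}(\varepsilon)-F_j(\varepsilon)\ge0.\tag{3}$$

Each $F_j$ is convex, being a partial infimum of a jointly convex function, and $0\le F_j(y)\le\|y\|^2$. The function $F_j(y)-\|y\|^2$ is concave, being an infimum of affine functions. Finally, $F_j$ is unchanged when one vector $y^{(m)}$ changes sign, since we can change the sign of every $\langle b_l,v_m\rangle$ at no cost.

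*Step 2: A bound by a squared distance.* Condition on all $\varepsilon^{(m)}$ with $m\ne j$. Regard $F_{j-1}$ and $F_j$ as functions $f$ and $g$ of $u=\varepsilon^{(j)}\in\mathbb R^N$, so that
$$g(u)=\inf_{s\in\mathbb R}f(u-s\mathbf x_i).$$
Since $f$ is convex and $f(u)-|u|^2$ is concave, $f$ is continuously differentiable. It is also even, so $\psi(u)=\mathbf x_i^\top\nabla f(u)$ is continuous and odd.

Let $\psi(u_0)=0$. Convexity gives $g(u_0)=f(u_0)$. As $g\le f$, any subgradient of $g$ at $u_0$ is a subgradient of $f$, and hence equals $w=\nabla f(u_0)$. Therefore
$$f(u_0)+w^\top(u-u_0)\le g(u)\le f(u)\le f(u_0)+w^\top(u-u_0)+|u-u_0|^2 .$$
It follows that $D_j\le\operatorname{dist}(u,\{\psi=0\})^2$.

*Step 3: Isoperimetry.* By symmetry, the closed sets $\{\psi\le0\}$ and $\{\psi\ge0\}$ each have conditional probability at least $1/2$. A ball that meets both also meets $\{\psi=0\}$. Hence $P(D_j>c_js^2)\le2(1-\Phi(s))$ when $c_j>0$. When $c_j=0$ we have $u=0$ and $D_j=0$.

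Thus $D_j$ is dominated by $c_j\chi_1^2$. Apply Lemma 3 to (3) and take a union bound over $i$. ∎

### Proof of Theorem 1.1

We use the primal–dual witness argument of Wainwright (2009). Let $\Pi$ be the projection on the columns of $\mathbf X_1$. By Lemma 3, with probability tending to one,
$$\|N^{-1}\mathbf x_i^\top(\mathrm{Id}-\Pi)\varepsilon\|\le\bar\sigma\qquad\text{for all }i\notin\mathcal S .$$
Take $\lambda=2\bar\sigma/(1-\phi\sqrt{I_0})$, and minimize the unweighted objective over coefficients supported on $\mathcal S$. At that point
$$U_{\mathcal S^c}=N^{-1}\mathbf X_2^\top(\mathrm{Id}-\Pi)\varepsilon+\hat\Sigma_{21}\hat\Sigma_{11}^{-1}U_{\mathcal S}.$$
Each row of $\hat\Sigma_{21}\hat\Sigma_{11}^{-1}$ has $\ell_1$ norm at most $\phi\sqrt{I_0}$. So $\|U_i\|_*\le\bar\sigma+\phi\sqrt{I_0}\lambda<\lambda$ for $i\notin\mathcal S$. By Lemma 1, every first-step fit vanishes off $\mathcal S$. Reciprocal weights preserve these zeros, and Lemma 4 gives the error bound.

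For FSL, the same argument applies with $\|\cdot\|$ in place of both $\|\cdot\|_{\mathbb K}$ and $\|\cdot\|_*$. It gives $\hat{\mathcal S}\subset\mathcal S$ and
$$\|\hat\beta_{\mathcal S}-\hat\beta_O\|=\|\hat\Sigma_{11}^{-1}U_{\mathcal S}\|\le\nu\sqrt{I_0}\lambda .$$
Since $\mathrm E\|\hat\beta_O-\beta_{\mathcal S}^\star\|^2\le\nu I_0/N$, FSL attains $\sigma$. ∎

### Proof of Theorem 2.1

Take $\lambda=\bar\sigma^{2-1/k}$ and $\tau_t=\bar\sigma^{t/k}$. Since $\phi=0$, the true and null blocks separate, and the null block sees only $\varepsilon$. Lemma 4 handles the true block.

With probability tending to one, $\|Z_i\|<\bar\sigma$ for all $i\notin\mathcal S$, and the conclusion of Lemma 5 holds for each of the values $\lambda'=\lambda/\tau_{t-1}$, $1\le t<k$. We work on this event.

Let $t<k$, and suppose that $r_{t-1,i}\le\tau_{t-1}$ for every null $i$. This is true for $t=1$. All null penalties at step $t$ then equal $\lambda/\tau_{t-1}$, so
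$$r_{t,i}\le\bar\sigma^2\tau_{t-1}/\lambda=\tau_t .$$
By induction, the null penalties at step $k$ are at least $\lambda/\tau_{k-1}=\bar\sigma>\|Z_i\|_*$. By Lemma 1 the null block vanishes.

The floor has no effect at step 1, and at step $k$ we used only a lower bound on the penalties. So no floor is needed when $k\le2$. ∎

### Proof of Theorem 3.1

Take $L=\bar\sigma^{-1/G_k}$ and $\lambda=\bar\sigma^2L$. Lemma 4 again handles the true block. By Lemma 3, with probability tending to one, $\|K^{-\kappa/2}Z_i\|<\bar\sigma$ for every null $i$. We claim that on this event
$$r_{t,i}\le\bar\sigma L^{G_{k-t}},\qquad0\le t<k .$$
For $t=0$ both sides equal 1. Suppose the claim holds at $t-1$ and that $r=r_{t,i}>0$. Lemma 2 and the inequality $(x+y)^2\ge x^{1+\kappa}y^{1-\kappa}$ give
$$1=\Psi(Z_i;r,\lambda_{t,i})\le\frac{\bar\sigma^2}{r^{1+\kappa}\lambda_{t,i}^{1-\kappa}} .$$
Therefore
$$\Big(\frac r{\bar\sigma}\Big)^q\le\frac{\bar\sigma}{\lambda_{t,i}}=\frac{r_{t-1,i}}{\bar\sigma L}\le L^{G_{k-t+1}-1}=L^{qG_{k-t}},$$
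which proves the claim. In particular $r_{k-1,i}\le\bar\sigma L$. So $\lambda_{k,i}\ge\bar\sigma>\|Z_i\|_*$ and $\hat\beta_i=0$. ∎

### Notation for the lower bounds

Put $\sigma_0=\sqrt{\log(N)/N}$, so that $\sigma_0\asymp\sigma$ under Assumption 2. For $u\in(0,1]$, let $[u]$ be the largest eigenvalue of $K$ not exceeding $u$. Then $\rho u\le[u]\le u$. For an eigenvalue $\vartheta$, let $v(\vartheta)$ be the first basis function with that eigenvalue.

Fix centered, mutually orthogonal vectors $\mathbf e_1,\dots,\mathbf e_{N-1}\in\mathbb R^N$ of squared length $N$. The variables $\zeta_l=N^{-1}\mathbf e_l^\top\varepsilon$ are i.i.d. $\mathcal N(0,C/N)$. When $C=v_1\otimes v_1$ we identify them with real numbers. For a standard normal $g$ and fixed $\alpha>0$, we use $P(g^2\ge\alpha\log N)=N^{-\alpha/2-o(1)}$.

Each construction specifies at most $N/2$ columns, built from at most $N/2$ of the $\mathbf e_l$. The other columns are null predictors chosen among the unused $\mathbf e_l$, with repetition only if necessary. They form a separate block and play no role.

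### Proof of Theorem 1.2

*Step 1: The model.* Let $h=\sigma_0/4$, $d=\lfloor N/5\rfloor$, $\gamma=\phi/\sqrt{2d}$ and $\bar\gamma=\sqrt{1-\gamma^2}$. The true predictors are $\mathbf e_1$ and $\mathbf e_2$. The null predictors are
$$\mathbf x_l^\pm=\bar\gamma\,\mathbf e_{l+2}\pm\gamma\,\mathbf e_1,\qquad1\le l\le d .$$
Then $\hat\Sigma_{11}=\mathrm{Id}$ and $\|\hat\Sigma_{21}\|_{op}=\phi$. Put $\vartheta=[h/2]$, $\beta_1^\star=\sqrt\vartheta\,v_1$ and $\beta_2^\star=\sqrt\vartheta\,v(\vartheta)$. Both coefficients lie in the unit ball, and $b_N=a_N^2=\vartheta\ge\rho h/2$.

Since $P(|\zeta_l|\ge2h)=N^{-1/8-o(1)}$, the following event has probability tending to one: $|\zeta_1|,|\zeta_2|\le h/2$, and $|\zeta_{l+2}|\ge2h$ for at least $N^{4/5}$ indices $l\le d$. We work on this event.

*Step 2: $\lambda\ge h$.* Here $\|Z_2\|_*\le\vartheta+h/2\le\lambda$, so $\hat\beta_2=0$ by Lemma 2.

*Step 3: $0<\lambda<h$.* Consider the block formed by $\mathbf e_1$ and the $\mathbf x_l^\pm$. Its data are multiples of $v_1$. So are its fitted coefficients, because deleting any other component lowers the penalty without raising the loss. Write them as real numbers $\hat\beta_1$ and $b_l^\pm$. With $W_l=\zeta_{l+2}-\bar\gamma(b_l^++b_l^-)$, we have
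$$U_1=\sqrt\vartheta+\zeta_1-\hat\beta_1-\gamma\sum_l(b_l^+-b_l^-),\qquad U_l^\pm=\bar\gamma W_l\pm\gamma U_1 .$$

Suppose that $\hat\beta_1\ne0$, with sign $s$. By Lemma 1, $U_1=s\lambda$ and $|U_l^\pm|\le\lambda$. Hence $\bar\gamma|W_l|\le(1-\gamma)\lambda$, and so $|W_l|\le\lambda$.

Moreover $s(U_l^+-U_l^-)=2\gamma\lambda>0$, which gives $sU_l^+>-\lambda$ and $sU_l^-<\lambda$. Lemma 1 then forces $sb_l^+\ge0\ge sb_l^-$. Consequently
$$s(b_l^+-b_l^-)=|b_l^+|+|b_l^-|\ge(|\zeta_{l+2}|-\lambda)_+ .$$
Multiplying the equation for $U_1$ by $s$, we obtain
$$\sqrt\vartheta+h/2\ \ge\ s(\sqrt\vartheta+\zeta_1)\ \ge\ \gamma\sum_l(|\zeta_{l+2}|-h)_+\ \ge\ \gamma hN^{4/5}.$$
The left side is at most $N^{-1/4+o(1)}$ and the right side is $N^{-1/5+o(1)}$. This is a contradiction, so $\hat\beta_1=0$. ∎

### Proof of Theorem 3.2

*Step 1: The model.* Take $\mathbf x_l=\mathbf e_l$ for $l\le N/2$. Let $h=\sigma_0/k$ and $L=h^{-1/G_k}>1$. Starting from $\mu_0=1$, define
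$$\vartheta_l=\big[\mu_{l-1}^{1+\kappa}/L\big]\quad(1\le l\le k),\qquad\mu_l=\big[(\vartheta_l/L)^{1/(1-\kappa)}\big]\quad(1\le l<k).$$
Then $\mu_0>\vartheta_1>\mu_1>\dots>\mu_{k-1}>\vartheta_k$, and
$$\frac{\vartheta_l}{\mu_{l-1}}\le\frac{\mu_{l-1}^\kappa}L\quad(l\le k),\qquad\frac{\mu_l}{\vartheta_l}\le\frac{\mu_l^\kappa}L\quad(l<k).\tag{4}$$
We also have $\vartheta_1\ge\rho/L$ and $\vartheta_{l+1}\ge\rho^3(\vartheta_l/L)^q/L$. Since $G_{l+1}=1+qG_l$, induction gives $\vartheta_k\ge cL^{1-2G_k}=cLh^2$. Set
$$A^2=\min\Big(\vartheta_k,\frac{Lh^2}{16}\Big),\qquad\beta_l^\star=A\,v(\vartheta_l)\quad(l\le k),\qquad C=\frac1k\sum_{j=0}^{k-1}\mu_j^\kappa\,v(\mu_j)\otimes v(\mu_j).$$
This model is in the required class, and $a_N=A\asymp\delta_N$.

*Step 2: Loud null predictors.* Call an index $o$ with $k<o\le N/2$ *loud* if
$$\langle Z_o,v(\mu_j)\rangle^2\ge h^2\mu_j^\kappa\qquad\text{for all }0\le j<k .$$
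This asks that $k$ independent $\chi_1^2$ variables each exceed $\log(N)/k$, which has probability $N^{-1/2-o(1)}$. Hence, with probability tending to one, there are at least $N^{1/3}$ loud indices, and
$$\langle\zeta_l,v(\mu_j)\rangle^2\le h^2\mu_j^\kappa/4\qquad\text{for all }l\le k,\ j<k.\tag{5}$$
The rest of the argument is deterministic. We show that a monotone fit which excludes a loud index $o$ also excludes a true predictor.

*Step 3: An unvisited band.* Put $m_t=\lambda_{t,o}/r_{t,o}\in[0,\infty]$. The numerator and denominator cannot both vanish, because $Z_o\ne0$. As $o$ is excluded, $m_k=\infty$. The $k$ bounded intervals
$$J_l=(\mu_l,\mu_{l-1})\quad(l<k),\qquad J_k=[0,\mu_{k-1})$$
are disjoint. So some $J_l$ contains none of $m_1,\dots,m_k$. Fix this $l$.

Consider a step with $\lambda=\lambda_{t,o}<\infty$. Write $r=r_{t,o}$ and $f(\theta)=\theta/(\theta r+\lambda)^2$. If $m_t\ge\mu_{l-1}$, then
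$$f(\vartheta_l)\le\frac{\vartheta_l}{\lambda^2}\le\frac{4\vartheta_l}{\mu_{l-1}}f(\mu_{l-1}).$$
Otherwise $l<k$ and $m_t\le\mu_l$, in which case
$$f(\vartheta_l)\le\frac1{\vartheta_lr^2}\le\frac{4\mu_l}{\vartheta_l}f(\mu_l).$$
In either case, (4) gives an index $j<k$ for which
$$\Psi(\beta_l^\star;r,\lambda)=A^2f(\vartheta_l)\le\tfrac14h^2\mu_j^\kappa f(\mu_j)\le\tfrac14\Psi(Z_o;r,\lambda).$$
By (5), we also have $\Psi(\zeta_l;r,\lambda)\le\frac14\Psi(Z_o;r,\lambda)$. Now $\sqrt\Psi$ is a norm in its first argument and $Z_l=\beta_l^\star+\zeta_l$. Together with Lemma 2, this yields
$$\Psi(Z_l;r_{t,o},\lambda_{t,o})\le\Psi(Z_o;r_{t,o},\lambda_{t,o})\le1.\tag{6}$$

*Step 4: Comparison.* We prove by induction that $r_{t,l}\le r_{t,o}$ for all $t\le k$. This holds at $t=0$. If it holds at all steps before $t$, then (2) gives $\lambda_{t,l}\ge\lambda_{t,o}$. When $\lambda_{t,o}=\infty$, both coefficients vanish. Otherwise (6) and Lemma 2 give $r_{t,l}\le r_{t,o}$. At $t=k$ we conclude that $\hat\beta_l=0$. ∎

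### Proof of Theorem 2.2

For general $k$, use the preceding construction with $\kappa=0$. It has $\phi=0$ and $CK=KC$. The argument involved only the first $\lfloor N/2\rfloor$ columns, so it applies to every $I$ in Assumption 2.

It remains to treat $k=2$ with $C=v_1\otimes v_1$. We use nearly collinear pairs of columns, a device that also appears in the lower bounds of Zhang et al. (2017).

*Step 1: The model.* Let $h=\sigma_0/2$, $\gamma=\sqrt h$ and $\bar\gamma=\sqrt{1-\gamma^2}$. The true predictors are $\mathbf e_1$ and $\mathbf e_2$. The null predictors are the pairs $\bar\gamma\,\mathbf e_{2l+1}\pm\gamma\,\mathbf e_{2l+2}$ for $1\le l\le N/5$. Put
$$A^2=\rho\gamma^3/64,\qquad\beta_1^\star=A\,v([\gamma]),\qquad\beta_2^\star=A\,v([\gamma^3]).$$
Then $a_N=A\asymp\sigma^{3/4}$, both coefficients lie in the unit ball, and
$$\|\beta_1^\star\|_{\mathbb K}\le\gamma/8,\qquad\|\beta_1^\star\|_*\le h/8,\qquad\|\beta_2^\star\|_*\le\gamma h/8 .$$
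A given pair has $\zeta_{2l+1},\zeta_{2l+2}\in[h,2h]$ with probability $N^{-1/4-o(1)}$. So, with probability tending to one, such a pair exists and $|\zeta_1|,|\zeta_2|\le h/8$. Fix that pair.

*Step 2: The first fit.* Let $\lambda$ be the common first-step penalty. Let $o$ be the member of the pair with the larger first-step $\mathbb K$ norm, and put $r=r_{1,o}$. We claim that $r_{1,i}\le r$ for some $i\in\{1,2\}$. This is trivial if $\lambda=\infty$.

Otherwise, let $b^\pm$ be the $v_1$ coordinates of the pair's coefficients, so that $|b^\pm|\le r$. Lemma 1, applied to both members, gives
$$\bar\gamma\,\big|\zeta_{2l+1}-\bar\gamma(b^++b^-)\big|+\gamma\,\big|\zeta_{2l+2}-\gamma(b^+-b^-)\big|\le\lambda .$$
Since $\bar\gamma\ge1/2$, it follows that
$$2r\ge h-2\lambda\qquad\text{and}\qquad2\gamma r\ge h-\lambda/\gamma.\tag{7}$$
If $\lambda\le\gamma h/2$, the second inequality gives $r\ge\gamma/4$. By Lemma 2,
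$$r_{1,1}\le\|Z_1\|_{\mathbb K}\le\gamma/8+h/8\le r .$$
If $\lambda>\gamma h/2$, we use $r+\lambda\ge h/2$, which is the first inequality in (7), to get
$$\Psi(Z_2;r,\lambda)\le\frac{\|\beta_2^\star\|_*^2}{\lambda^2}+\frac{\zeta_2^2}{(r+\lambda)^2}\le\frac1{16}+\frac1{16}.$$
So $r_{1,2}\le r$ by Lemma 2. This proves the claim.

*Step 3: The second fit.* For the index $i$ just found, (2) gives $\lambda_{2,i}\ge\lambda_{2,o}$. If both members of the pair are excluded, Lemma 1 gives
$$\lambda_{2,o}\ge\|Z_o\|_*\ge(\bar\gamma-2\gamma)h\ge h/4\ge\|Z_i\|_* .$$
Hence $\hat\beta_i=0$, and in every case $\hat{\mathcal S}\ne\mathcal S$. ∎

**Remark 1 (Faster eigenvalue decay)** Suppose that Assumption 2.1 is replaced by $\log\theta_{j+1}/\log\theta_j\to1$. This allows decay of the type $e^{-\alpha j\log j}$ found for Gaussian and periodic kernels. Then $[u]=u^{1+o(1)}$ as $u\to0$. The constructions use lower bounds on $[u]$ only to limit the signal amplitude. They therefore remain valid once that amplitude is reduced by a factor $N^{o(1)}$, and all exponents are unchanged.

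**Remark 2 (One true predictor)** The $k$ true predictors in Theorem 3.2 serve to defeat tuning that depends on the truth. Suppose instead that, at each step, $\lambda_{t,i}$ is a prespecified nonincreasing function of $r_{1,i},\dots,r_{t-1,i}$, the same for all $i$. Consider the $k$ models with $I_0=1$ and $\beta_1^\star=A\,v(\vartheta_l)$, $l\le k$, driven by the same errors. A loud index has the same values $m_t$ in all of them. On the event of Step 2, Steps 3 and 4 show that selection is wrong in at least one model. So for some $l$ the error probability is at least $1/k-o(1)$.
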